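# On the Local Linearity of Bayesian Interpolators for Continuous-Time AR(1) Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a continuous-time AR(1) process with a nonzero pole and a symmetric innovation of finite first moment, Amini, Thévenaz, Ward, and Unser showed that a linear Bayesian interpolator forces the innovation to be stable. Their argument uses linearity for all values of the data. We show that far less is needed. A symmetric innovation is stable as soon as the interpolator is linear, at a dense set of points, for generalized increments in one arbitrarily small neighborhood of zero. No moment is assumed. For innovations of infinite variation, symmetric or not, one irrational point and any interval of increments suffice. Two constructions mark the limits of these statements. For every finite set of points, some symmetric compound-Poisson innovation with bounded jumps has an interpolator that is exactly linear at those points for small increments. Without symmetry, there are non-stable innovations with bounded jumps whose interpolator is exactly linear at all points, on an event of probability arbitrarily close to one.**

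***Index Terms*—Autoregressive, Bayesian Interpolation, Ornstein-Uhlenbeck Process, Spectral Gap, Stable Innovation.**

## I. Introduction

First-order autoregressive (AR) processes driven by Lévy noise are among the simplest signal models that combine memory with jumps [1]. When such a signal is sampled, the Bayesian way to fill the gaps is to take the posterior mean. It rarely has a closed form, so it is useful to know when it reduces to a linear filter.

Linear regression has long been used to characterize Gaussian, stable, and semistable laws [2]–[4]. Regression within stable vectors is analyzed in [5], and linearity of optimal estimation in additive noise in [6]. For interpolation, recent work treats the exact optimality of splines for Gaussian processes [7] and the asymptotic optimality of linear prediction for some non-Gaussian ones [8].

The work closest to ours is [9]. For a nonzero pole, it shows that symmetric stable innovations have a linear Bayesian interpolator. Its Theorem 3 shows that no other symmetric innovation with a finite first moment has one.

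That converse, like the classical characterizations, turns linearity into an identity between characteristic functions by a Fourier transform in the data. This step uses every value of the data, however large. It leaves open whether a non-stable model can be exactly linear over a bounded range. To our knowledge, this question has not been settled.

### A. Scope

We consider real AR(1) processes with a nonzero pole, sampled uniformly and without noise. Between two samples, any nonlinearity of the interpolator enters through one scalar, the generalized increment. We study what follows when linearity holds only for increments in a given set, which we call the window.

### B. Contribution

Our main result localizes [9, Theorem 3] to an arbitrarily small window around zero and removes its moment assumption. For innovations of infinite variation, we localize to any interval and a single irrational point. We then construct examples which show that the main result fails for every finite set of points, and fails without symmetry.

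### C. Outline

Section II describes the model and Section III states four theorems. Section IV collects the tools, Section V contains the proofs, and Section VI concludes. Two technical estimates are proved in the appendices.

## II. AR(1) Model

The process $s$ satisfies

$$s'(x)+\kappa s(x)=w(x),\qquad x\ge0, \tag{1}$$

where $s(0)$ is independent of the innovation $w$ on $(0,\infty)$. We assume $\kappa>0$ throughout. Negative $\kappa$ corresponds to time reversal [9].

### A. Innovation Process

The innovation is the derivative of a nondeterministic Lévy process $Z$ with $\mathbb E\{e^{\mathrm j\omega Z(1)}\}=e^{-\psi(\omega)}$, where [10]

$$\psi(\omega)=-\mathrm jb_1\omega+b_2^2\omega^2-\int\big(e^{\mathrm ja\omega}-1-\mathrm ja\omega\mathbb 1_{|a|<1}\big)V(da).$$

The function $\psi$ is continuous and grows at most quadratically. The innovation is *symmetric* if $\psi$ is real, and *stable* if $Z(1)$ has a stable law, possibly skewed or shifted. The symmetric stable case is $\psi(\omega)=|\sigma\omega|^\alpha$ with $0<\alpha\le2$. The innovation has *infinite variation* if $b_2\ne0$ or $\int_{|a|\le1}|a|V(da)=\infty$. We also use the function

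$$M(\omega)=b_2^2\omega^2+\int\min(1,a^2\omega^2)V(da),$$

which is nondecreasing for $\omega\ge0$.

### B. Discrete Samples

We observe $s[k]=s(k)$ at finitely many consecutive nonnegative integers. Put

$$X_r=\int_0^re^{\kappa\tau}dZ(\tau),\qquad\Theta=X_1=e^\kappa s[1]-s[0].$$

The generalized increment $\Theta$ has law $P$ and characteristic function $\varphi=e^{-\Psi}$, where $\Psi(\omega)=\int_0^1\psi(e^{\kappa\tau}\omega)d\tau$.

Let $m_r(\theta)=\mathbb E\{X_r\mid\Theta=\theta\}$, which exists by Lemma 1 below. Since $Z$ has stationary independent increments, the Bayesian interpolator is (cf. [9, Lemma 2])

$$\hat s(n+r)=e^{-\kappa r}\Big(s[n]+m_r\big(e^\kappa s[n+1]-s[n]\big)\Big),\qquad0<r<1. \tag{2}$$

We say that it is *linear at the point $r$ on the window $E$* if there are real $g,c$ such that $m_r(\theta)=g\theta+c$ for $P$-almost every $\theta\in E$. The constants may depend on $r$.

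The exponential-spline interpolator of [9] corresponds to

$$m_r(\theta)=g_\alpha(r)\theta,\qquad g_\alpha(r)=\frac{\int_0^re^{\alpha\kappa\tau}d\tau}{\int_0^1e^{\alpha\kappa\tau}d\tau}. \tag{3}$$

## III. Main Results

**Theorem 1.** *Let the innovation be symmetric and let $\varepsilon>0$. If the Bayesian interpolator is linear on $(-\varepsilon,\varepsilon)$ at every point of a dense subset of $(0,1)$, then the innovation is symmetric $\alpha$-stable for some $0<\alpha\le2$.*

For example, if the jumps of a non-Gaussian symmetric stable innovation are truncated at any magnitude, however high, exact linearity is lost in every neighborhood of $\theta=0$.

For rougher innovations, the window may lie anywhere and one point is enough.

**Theorem 2.** *Let the innovation have infinite variation, and let $E$ be a nonempty open interval. If $M(\omega)/\log\omega\to\infty$ as $\omega\to\infty$, then $E$ may also be any Borel set with $P(E)>0$. Suppose that the Bayesian interpolator is linear on $E$ at one point $r\in(0,1)$. Then it is linear on $\mathbb R$ at $r$. If $r$ is irrational, the innovation is stable.*

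The next theorem shows that the dense set in Theorem 1 cannot be replaced by any finite set. It also shows that Theorem 2 needs infinite variation, even in the symmetric case.

**Theorem 3.** *For every finite subset of $(0,1)$, there are $\varepsilon>0$ and a symmetric compound-Poisson innovation with bounded jumps such that $\Pr\{0<|\Theta|<\varepsilon\}>0$ and the Bayesian interpolator is linear on $(-\varepsilon,\varepsilon)$ at every point of the subset.*

Symmetry cannot be dropped from Theorem 1 either.

**Theorem 4.** *Let $\alpha<1$ be real and let $\lambda>0$. Let $Z$ be the sum of its jumps, with $V(da)=\lambda a^{-1-\alpha}\mathbb 1_{0<a\le1}\,da$. This innovation is not stable, yet (3) holds at every point on the window $(-\infty,1]$. Moreover,*

$$\Pr\{\Theta>1\}\le\frac{\lambda(e^\kappa-1)}{\kappa(1-\alpha)}.$$

For $0\le\alpha<1$ we have $\Theta>0$ almost surely, so the high probability of the window is not due to an atom at zero. For $\alpha=0$, $Z$ is the Dickman subordinator [11]. On the window it realizes the kernel $e^{-\kappa x}(1-|x|)$, $|x|\le1$, which appears in [9] only as a limit.

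## IV. Preliminaries

For a Schwartz function $H$, write

$$h(\theta)=\int H(\omega)e^{\mathrm j\omega\theta}d\omega,\qquad J_H(t)=\int\psi(e^t\omega)\varphi(\omega)H(\omega)d\omega.$$

**Lemma 1.** *Let $0\le r\le1$.*

*(i) For every innovation, there is a constant $C$ such that $\mathbb E\{|X_r|\mathbb 1_E(\Theta)\}\le C(1+|E|)$ for all Borel sets $E$, where $|E|$ is Lebesgue measure. Hence $m_r$ exists $P$-almost everywhere.*

*(ii) For every Schwartz function $H$,*

$$\kappa\,\mathbb E\{X_rh'(\Theta)\}=J_H(0)-J_H(\kappa r). \tag{4}$$

*(iii) If $Z$ is the sum of its jumps and $\int|a|V(da)<\infty$, then the measure $m_r(\theta)P(d\theta)$ has density $k_r*P$, where*

$$\kappa k_r(x)=\begin{cases}V\big((e^{-\kappa r}x,x]\big),&x>0,\\-V\big([x,e^{-\kappa r}x)\big),&x<0.\end{cases} \tag{5}$$

*Proof.* (i) With the jumps $|a|>1$ removed, $X_r$ is integrable. By the Mecke formula [12], those jumps contribute at most

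$$\int_{|a|>1}\int_0^1|a|e^{\kappa\tau}P(E-ae^{\kappa\tau})\,d\tau\,V(da)\le\frac{V(\{|a|>1\})}{\kappa}\int P(E-x)\,dx.$$

The last integral equals $|E|$.

(ii) Suppose first that the jumps are bounded. Differentiating the characteristic function of $X_r$, which is independent of $\Theta-X_r$, gives

$$\mathbb E\{X_r\,\mathrm j\omega e^{\mathrm j\omega\Theta}\}=-\varphi(\omega)\,\omega\frac{d}{d\omega}\int_0^r\psi(e^{\kappa\tau}\omega)d\tau=\frac{\psi(\omega)-\psi(e^{\kappa r}\omega)}{\kappa}\varphi(\omega).$$

Integration against $H$ gives (4). In general, condition on the event that no jump in $[0,1]$ exceeds $N$ in magnitude, and let $N\to\infty$. The left-hand side converges because $X_rh'(\Theta)$ is integrable by (i). The right-hand side converges because the truncated exponents converge uniformly to $\psi$.

(iii) The Mecke formula gives

$$\mathbb E\{X_r\mathbb 1_E(\Theta)\}=\int\!\!\int_0^rae^{\kappa\tau}P(E-ae^{\kappa\tau})\,d\tau\,V(da).$$

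Substitute $x=ae^{\kappa\tau}$. ∎

We use two classical results.

**Levinson–Beurling theorem** ([13, Ch. VII]; see also [14]). *Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty\omega^{-2}\log|\mu|((\omega,\infty))\,d\omega=-\infty$. If its Fourier transform vanishes on a set of positive Lebesgue measure, then $\mu=0$.*

**Deny's theorem** (a special case of [15]; see also [4]). *Let $0<g<1$ and let $t_1/t_2$ be irrational. Suppose that a locally integrable $T\ge0$ satisfies $T(u)=gT(u+t_1)+(1-g)T(u+t_2)$ on $\mathbb R$. Then $T$ agrees almost everywhere with a nonnegative combination of the functions $e^{\beta u}$, where $\beta$ runs over the real roots of $ge^{\beta t_1}+(1-g)e^{\beta t_2}=1$.*

## V. Proofs

### A. Proof of Theorem 1

Local linearity says only that certain products containing $\varphi$ have a spectral gap, and $\varphi$ cannot be divided out. We show instead that, at high frequencies, $\Psi$ is exponentially close to an explicit smooth function. Analytic continuation then makes the local identity global.

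Claim 3 adapts the Sturm–Hurwitz idea of testing against a low-frequency function of the same sign (see [16]). The Gaussian localization is borrowed from analytic microlocal analysis [17].

Call $H$ *admissible* if $h\in C_c^\infty(-\varepsilon,\varepsilon)$.

**Claim 1.** *There is a real $\gamma\in C^1[0,\kappa]$, with $\gamma(0)=0$ and $\gamma(\kappa)=1$, such that*

$$\mathcal A_t(H):=J_H(t)-J_H(0)-\gamma(t)\big(J_H(\kappa)-J_H(0)\big) \tag{6}$$

*vanishes for all admissible $H$ and all $t\in[0,\kappa]$. With $\alpha=\gamma'(\kappa)-\gamma'(0)$, the even tempered distribution*

$$\Lambda(H):=-\int\omega\Psi'(\omega)\big[(\omega\varphi H)'+\alpha\varphi H\big]d\omega \tag{7}$$

*also vanishes on admissible $H$.*

*Proof.* By symmetry $m_r$ is odd, so we may take $c=0$ in the definition of linearity.

The variable $\Theta$ is distributed as the difference of two independent variables with characteristic function $e^{-\Psi/2}$. Their common law has a nonzero nonatomic part, because it has a Gaussian component or a nonzero absolutely continuous Lévy measure. Hence $\Pr\{0<|\Theta|<\varepsilon\}>0$. The odd measure $\theta P(d\theta)$ therefore has a nonzero derivative on the window. By (4), some admissible $H_0$ has $J_{H_0}(\kappa)\ne J_{H_0}(0)$.

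Define $\gamma$ by $\mathcal A_t(H_0)=0$. If $m_r(\theta)=g\theta$ on the window, then (4) gives $g=\gamma(\kappa r)$ and $\mathcal A_{\kappa r}(H)=0$ for every admissible $H$. Continuity extends this to all $t$.

Since $\omega\Psi'(\omega)=(\psi(e^\kappa\omega)-\psi(\omega))/\kappa$, the function $\omega\varphi H$ is $C^1$ with a rapidly decreasing derivative. Rescaling $\omega$ in the definition of $J_H$ shows that $J_H$ is $C^1$, with

$$J_H'(t)=-\int\psi(e^t\omega)(\omega\varphi H)'d\omega.$$

Thus $\gamma$ is $C^1$, and $\kappa\Lambda(H)$ is the difference between the $t$-derivatives of $\mathcal A_t(H)$ at $\kappa$ and at $0$. ∎

By (4) and Claim 1, the odd measure $(m_r(\theta)-\gamma(\kappa r)\theta)P(d\theta)$ has zero derivative on the window, so it vanishes there for every $r$. Theorem 2, proved independently below, now settles the case of infinite variation.

We may therefore assume that $\psi(\omega)=\int(1-\cos a\omega)V(da)$ with $\int\min(1,|a|)V(da)<\infty$. Dominated convergence gives $0\le\psi(\omega)=o(|\omega|)$ at infinity.

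Let $R\to\infty$ and set

$$y(u)=\psi(Re^u),\qquad S(u)=\Psi(Re^u),\qquad G(u)=\sqrt{R/\pi}\,e^{-Ru^2}.$$

Then $S'=(y(\cdot+\kappa)-y)/\kappa$. The functions $y,S,S'$ are $o(R)$ on compact sets and $O(R(1+e^u))$ everywhere.

To $W\in C_c^\infty(\mathbb R)$ we associate $H_W(\omega)=\omega^{-1}W(\log(\omega/R))\mathbb 1_{\omega>0}$. Then

$$J_{H_W}(t)=\int y(u+t)e^{-S}W\,du,\qquad\Lambda(H_W)=-\int S'\big[(We^{-S})'+\alpha We^{-S}\big]du. \tag{8}$$

A quantity is *negligible* if it is $O(e^{-cR})$ for some $c>0$, and $\approx$ denotes equality up to a negligible term. For functions of $u$, this is meant uniformly on each compact set, with constants that may depend on the set. Multiplication by $e^{o(R)}$ preserves negligibility. The point $u_0$ ranges over an arbitrary compact set, and all estimates are uniform in it. A *cutoff* is a function $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ that equals $1$ on $[-1,1]$.

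**Claim 2.** *Let $\zeta$ be a cutoff. Let $F$, which depends on $R$ and $u_0$, be entire and satisfy*

$$|F(u_0+u+\mathrm jv)|\le e^{o(R)}e^{-Ru^2+2Rv^2},\qquad|u|\le3,\ |v|\le2. \tag{9}$$

*For $W=\zeta(\cdot-u_0)F$, we have $\Lambda(H_W)\approx0$ and $\mathcal A_t(H_W)\approx0$. These estimates are uniform in $t\in[0,\kappa]$ and over all $F$ with a common bound (9).*

The proof is in Appendix A. We next identify the slowly varying part of $\psi$.

**Claim 3.** *The function $Y=y*G$ satisfies $Y''\approx\alpha Y'$.*

*Proof.* Let $\Gamma=(\gamma\mathbb 1_{[0,\kappa]})*G$, let $k\in\{1,2\}$, and let $t$ range over a compact subset of $(0,\kappa)$. Multiply $\mathcal A_{t'}(H_W)$ by $G^{(k)}(t-t')$ and integrate over $t'\in[0,\kappa]$. The Gaussian tails are negligible and $\int G^{(k)}=0$. Hence, for $W$ as in Claim 2,

$$\int Y^{(k)}(u+t)e^{-S}W\,du\approx\Gamma^{(k)}(t)\big(J_{H_W}(\kappa)-J_{H_W}(0)\big). \tag{10}$$

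Fix $t_0\in(0,\kappa)$ with $\gamma'(t_0)\ne0$, and note that $\Gamma'(t_0)\to\gamma'(t_0)$. Put

$$\chi(u)=\Gamma'(t_0)Y^{(k)}(u+t)-\Gamma^{(k)}(t)Y'(u+t_0).$$

By (10), $\int\chi e^{-S}W\approx0$. The function $\chi$ is entire, real on $\mathbb R$, and bounded by $R^{O(1)}e^{Rv^2}$ at $u+\mathrm jv$ on compact sets. We may thus take $F=\chi\,G(\cdot-u_0)$, which gives

$$\int\chi(u)^2e^{-S(u)}(\zeta G)(u-u_0)\,du\approx0.$$

Since $e^{-S}\ge e^{-o(R)}$ on compact sets, integration in $u_0$ shows that $\chi$ is negligible in $L^2$ on compact sets. Its derivative is polynomially bounded in $R$, so $\chi\approx0$.

Put $\beta_R=\Gamma''(t_0)/\Gamma'(t_0)$, which is polynomially bounded. The case $t=t_0$, $k=2$ gives $Y''\approx\beta_RY'$. Combining this with the cases $k=1,2$ for general $t$, we obtain

$$\big(\Gamma''(t)-\beta_R\Gamma'(t)\big)Y'(u+t_0)\approx0. \tag{11}$$

If $Y'\approx0$ on every compact set, then $Y''\approx0$ and the claim holds.

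Otherwise, on some compact set, $\sup|Y'|\ge e^{-o(R)}$ along a sequence of values of $R$. Along this sequence, (11) gives $\Gamma''-\beta_R\Gamma'\to0$ locally uniformly on $(0,\kappa)$. Also $\Gamma\to\gamma$ there in the sense of distributions. Testing against a function not orthogonal to $\gamma'$ shows that $\beta_R$ tends along the sequence to a limit $\beta$, and then $\gamma''=\beta\gamma'$. Integration over $(0,\kappa)$ gives $\beta=\alpha$.

The equation $\gamma''=\alpha\gamma'$ on $(0,\kappa)$ does not involve $R$. It shows that $\Gamma''-\alpha\Gamma'$ is the convolution of $G$ with a fixed distribution supported on $\{0,\kappa\}$, and hence is negligible at $t_0$. So $\beta_R\approx\alpha$ for all large $R$, which proves the claim. ∎

Averaging Claim 3 over shifts shows that $\Sigma=S*G$ satisfies

$$\Sigma''\approx\alpha\Sigma'. \tag{12}$$

Let $\Sigma_0$ solve $\Sigma_0''=\alpha\Sigma_0'$ with the same value and derivative as $\Sigma$ at $0$. These data are $o(R)$, and $\Sigma\approx\Sigma_0$.

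Convolution with $G$ fixes $1$ and $u$, and multiplies $e^{\alpha u}$ by $e^{\alpha^2/(4R)}$. Hence $\Sigma_0=S_0*G$ for a real solution $S_0$ of the same equation, and $S_0=o(R)$ on compact subsets of $\mathbb C$. The remainder $q=S-S_0$ satisfies

$$q*G\approx0,\qquad q,q'=o(R)\text{ on compact sets},\qquad|q(u)|\le CRe^{C|u|}. \tag{13}$$

The first relation says that $q$ has only high frequencies. This leads to a local form of Bohr's inequality, proved in Appendix B.

**Claim 4.** *Let $B(u)=\zeta(u-u_0)e^{-R(u-u_0)^2/2}$. There are $C_1,c>0$, independent of $R$, such that for $p\in\{2,\infty\}$,*

$$\|qB\|_p\le\frac{C_1}R\|q'B\|_p+O(e^{-cR}). \tag{14}$$

*In particular, $q\to0$ uniformly on compact sets.*

The next step uses the fact that the same $q$ occurs in both $\Psi'$ and $\varphi$ in (7). Their interaction produces a positive term.

**Claim 5.** $\int_{-1}^1q'(u)^2du\approx0$.

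*Proof.* Since $S_0''=\alpha S_0'$, integration by parts lets us replace the first factor $S'$ in (8) by $q'$:

$$\Lambda(H_W)=-\int q'\big[(We^{-S})'+\alpha We^{-S}\big]du. \tag{15}$$

Take $U=B^2$ and $W=e^{S_0}U$. Claim 2 applies with the cutoff $\zeta^2$, and $We^{-S}=Ue^{-q}$. Another integration by parts gives

$$\int q'^2e^{-q}U\approx\int e^{-q}(U''+\alpha U'). \tag{16}$$

We have $\int(U''+\alpha U')=0$. Moreover, by (12),

$$\int q\,(U''+\alpha U')\approx\sqrt{\pi/R}\,(\Sigma''-\alpha\Sigma')(u_0)\approx0.$$

So $e^{-q}$ may be replaced by $e^{-q}-1+q$ on the right of (16). For large $R$, Claim 4 gives $e^{-q}\ge\frac12$ and $0\le e^{-q}-1+q\le q^2$ on the support of $U$.

Fix $\eta>0$. For large $R$, we have $|U''+\alpha U'|\le\eta R^2U$ on a small fixed neighborhood of $u_0$. Outside this neighborhood, $U''+\alpha U'$ is negligible. Therefore, by (14),

$$\tfrac12\int q'^2U\le\eta R^2\int q^2U+O(e^{-cR})\le2\eta C_1^2\int q'^2U+O(e^{-c'R}).$$

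The choice $\eta=1/(8C_1^2)$ gives $\int q'^2U\approx0$. Integrating in $u_0$ over $[-2,2]$ proves the claim. ∎

We can now finish the proof. By (15), Claim 5, and the evenness of $\Lambda$,

$$|\Lambda(H)|\le Ce^{-cR}\big(\|H\|_\infty+\|H'\|_\infty\big)$$

for smooth $H$ supported in $R/e\le|\omega|\le eR$.

Split $\Lambda$ by a smooth partition of unity into one compactly supported piece and pieces on such annuli, with $R=e,e^2,\dots$. The Fourier transform of the piece at scale $R$ is entire and bounded by $C(1+|\theta|)e^{-cR+eR|\operatorname{Im}\theta|}$. The Fourier transform of $\Lambda$ is therefore holomorphic in a strip around $\mathbb R$. It vanishes on $(-\varepsilon,\varepsilon)$ by Claim 1, so $\Lambda=0$.

Now take $R=1$ in (8). The functions $We^{-S}$ approximate every test function in $C^1$ with a common compact support, so $S''=\alpha S'$. Since $S\ge0$ is not identically zero and tends to $0$ at $-\infty$, we get $S(u)=Ce^{\alpha u}$ with $C,\alpha>0$.

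The relation $y(u+\kappa)-y(u)=\kappa S'(u)$ then shows that $y(u)-C'e^{\alpha u}$ is $\kappa$-periodic for some $C'>0$. This function tends to $0$ at $-\infty$, so it vanishes. Thus $\psi(\omega)=C'|\omega|^\alpha$. □

### B. Proof of Theorem 2

Let $\mu(d\theta)=(m_r(\theta)-g\theta-c)P(d\theta)$, which vanishes on $E$. By (4),

$$\kappa\int h'd\mu=-\int HF\,d\omega,\qquad F(\omega)=\big[\psi(e^{\kappa r}\omega)-g\psi(e^\kappa\omega)-(1-g)\psi(\omega)+\mathrm j\kappa c\omega\big]\varphi(\omega). \tag{17}$$

The function $z\mapsto\int_0^1(1-\cos(ze^{\kappa\tau}))d\tau$ is continuous and positive for $z\ne0$. It is of order $z^2$ near $0$ and tends to $1$ at infinity. Hence $|\varphi|\le e^{-c_1M}$ for some $c_1>0$. Since $\int_{1/|a|}^\infty\omega^{-2}d\omega=|a|$, infinite variation implies

$$\int_1^\infty\omega^{-2}M(\omega)\,d\omega=\infty. \tag{18}$$

Suppose that $E$ is an interval, and take a nonzero $h\in C_c^\infty(E)$. Applying (17) to small translates of $h$ shows that the Fourier transform of $HF$ vanishes near $0$. Also $\int_\omega^\infty|HF|\le Ce^{-c_1M(\omega)}$. By (18) and the Levinson–Beurling theorem, $HF=0$. As $H$ is entire and nonzero, $F=0$.

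Suppose instead that $M(\omega)/\log\omega\to\infty$ and $P(E)>0$. Then $F$ and $\varphi$ are integrable, and $\int_\omega^\infty|F|\le Ce^{-c_1M(\omega)/2}$. In particular, $P$ has a density and $|E|>0$. By (17), $\mu$ has a $C^1$ density whose derivative is a nonzero multiple of the Fourier transform of $F$. This density vanishes almost everywhere on $E$, and hence so does its derivative. The same theorem gives $F=0$.

In both cases $\mu$ is a constant multiple of Lebesgue measure. It vanishes on $E$, so $\mu=0$. This is linearity on $\mathbb R$.

The remaining step follows the classical route [3], [4]. Let $r$ be irrational. If $V=0$, the innovation is Gaussian. Otherwise put $T_\pm(u)=V(\pm(e^{-u},\infty))$. The identity $F=0$ and the uniqueness of the Lévy triplet give

$$T_\pm(u+\kappa r)=gT_\pm(u+\kappa)+(1-g)T_\pm(u),\qquad b_2^2\big(e^{2\kappa r}-ge^{2\kappa}-1+g\big)=0. \tag{19}$$

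Both $T_\pm$ are nondecreasing and tend to $0$ at $-\infty$, and at least one is nonconstant. Monotonicity forces $0\le g\le1$. The values $g=0,1$ would make $T_\pm$ periodic, hence constant.

Deny's theorem now applies with $t_1=\kappa(1-r)$ and $t_2=-\kappa r$. By strict convexity, its characteristic equation has at most one root besides $0$. Thus $T_\pm(u)=c_\pm e^{\alpha u}$ with a common $\alpha>0$. Since $V$ is a Lévy measure, $\alpha<2$. So $2$ is not a root, and (19) gives $b_2=0$. The innovation is $\alpha$-stable. □

**Remark 1.** *Irrationality is needed, because of the usual semistable examples. Let $r$ have denominator $N$, and let $1<\alpha<2$. Take the symmetric pure-jump innovation whose Lévy measure has mass $e^{-\alpha\kappa k/N}$ at $\pm e^{\kappa k/N}$ for $k\in\mathbb Z$. It has infinite variation and satisfies $\psi(e^{\kappa/N}\omega)=e^{\alpha\kappa/N}\psi(\omega)$. Hence $F=0$ for $g=g_\alpha(r)$ and $c=0$. The odd measure $\mu$ then has zero derivative, so it vanishes.*

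### C. Proof of Theorem 3

We give each point its own control: a narrow bump in $V$ that interacts with an atom of $V$. The shapes of the bumps are then found as a fixed point.

Let $r_1,\dots,r_d$ be the distinct points and put $r_0=1$. Set $a_i=e^{\kappa r_i}$ and $x_i=a_0^{3i}$. The unknown $z=(z_1,\dots,z_d)$ consists of real odd functions in $L^\infty(-\varepsilon,\varepsilon)$, extended by zero, with norm $\max_i\|z_i\|_\infty$. Let $Z$ be the compound-Poisson process whose even Lévy measure is given on $(0,\infty)$ by

$$V(dx)=\sum_{l=1}^d\Big[\delta_{a_lx_l}(dx)+a_l^2x_l\,z_l^+\big(a_l(x-x_l)\big)dx\Big], \tag{20}$$

where $z^+=\max(z,0)$.

Fix a radius $K$, to be chosen below. Call a function of $z$ *slow* if its Lipschitz constant on the ball $\|z\|\le K$ is at most $C_K\varepsilon$ for all small $\varepsilon$. Unless stated otherwise, its values are measured in the supremum norm. The measure $V$ is slow in total variation, and it is supported in a fixed compact set that excludes $0$.

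Let $V_i$ be the image of $V$ under $x\mapsto a_ix$. By (5), $\kappa k_{r_i}'=V-V_i$. The Lévy density of $\Theta$ is $\nu(x)=k_1(x)/x$, and

$$P=e^{-V(\mathbb R)}(\delta_0+\nu+Q),\qquad Q=\sum_{n\ge2}\frac{\nu^{*n}}{n!}.$$

Put $N_i=\kappa^2k_{r_i}*(\nu+Q)$ for $0\le i\le d$. These functions are odd. For small $\varepsilon$, the functions $k_{r_i}$ vanish on the window. By Lemma 1(iii), it suffices to arrange that $N_i=g_iN_0$ there, for some constants $g_i$.

Differentiating twice gives

$$N_i''=(V-V_i)*\big[x^{-1}(V-V_0)\big]+(V-V_i)*\Xi,\qquad\Xi=\kappa\big(Q'-k_1/x^2\big). \tag{21}$$

The function $\nu$ is bounded and slow, and $\nu'$ is a finite measure that is slow in total variation. Since $Q'=\nu'*\sum_{n\ge2}\nu^{*(n-1)}/n!$, the second term of (21) is bounded and slow.

For small $\varepsilon$, the first term receives contributions on the window only from pairs of pieces with opposite centers. The positive centers of index $l$, in units of $x_l$, are as follows.

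| Factor | Atoms | Bumps |
|---|---|---|
| $V-V_i$ | $a_l,\ a_ia_l$ | $1,\ a_i$ |
| $x^{-1}(V-V_0)$ | $a_l,\ a_0a_l$ | $1,\ a_0$ |

All entries lie in $[1,a_0^2)$, so different indices $l$ do not interact. Atom–atom pairs contribute a mass at $0$, which is zero by oddness. Bump–bump pairs are convolutions of bounded functions supported on sets of length $O(\varepsilon)$, so they are slow. Atom–bump pairs arise in two ways, neither of which occurs for $i=0$.

1) If $l=i$, the bumps of $-V_i$ at $\pm a_ix_i$ meet the atoms of $x^{-1}V$. By (20), they contribute $z_i^+(\theta)-z_i^+(-\theta)=z_i(\theta)$.

2) If $a_ia_l=a_0$, the atoms of $-V_i$ at $\pm a_0x_l$ meet the bumps of $-x^{-1}V_0$. They contribute

$$a_i^{-2}\left[\frac{z_l^+(\theta/a_i)}{1+\theta/(a_0x_l)}-\frac{z_l^+(-\theta/a_i)}{1-\theta/(a_0x_l)}\right],$$

which is $a_i^{-2}z_l(\theta/a_i)$ plus a slow term. For each $i$ there is at most one such $l$.

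Thus every $N_i''$ is bounded on the window, so $N_i$ is $C^1$ there. Since $N_i'=\kappa(V-V_i)*(\nu+Q)$, the number $N_i'(0)$ is bounded and slow.

Because $m_1(\theta)=\theta$, we have $N_0(\theta)=\kappa^2\theta Q(\theta)$ on the window. Hence

$$N_0'(0)=\kappa^2Q(0)\ge\tfrac12\kappa^2\|\nu\|_2^2.$$

The atoms in (20) alone give a fixed positive lower bound for the right-hand side. So $g_i=N_i'(0)/N_0'(0)$ is bounded and slow.

Define a map on tuples of odd functions by

$$\Phi_i(z)=z_i-(N_i''-g_iN_0''),\qquad1\le i\le d.$$

Its Lipschitz constant on the ball is at most $\rho+C_K\varepsilon$, where $\rho=\max_{i\ge1}a_i^{-2}<1$. Also $\|\Phi(0)\|\le K_0$ for some $K_0>0$ that does not depend on $K$ or on small $\varepsilon$.

Choose $K=2K_0/(1-\rho)$, and then $\varepsilon$ with $C_K\varepsilon\le(1-\rho)/2$. Then $\Phi$ is a contraction of the ball into itself. At its fixed point, $N_i-g_iN_0$ has zero second derivative on the window, and zero value and slope at $0$. So it vanishes on the window.

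Finally, $Q$ is continuous and $Q(0)>0$, which gives $\Pr\{0<|\Theta|<\varepsilon\}>0$. □

### D. Proof of Theorem 4

For $0<x\le1$, formula (5) gives

$$k_r(x)=\lambda x^{-\alpha}\int_0^re^{\alpha\kappa\tau}d\tau=g_\alpha(r)k_1(x).$$

Both $k_r$ and $P$ are supported on $[0,\infty)$. The restriction of $k_r*P$ to $(-\infty,1]$ therefore depends on $k_r$ only through its values on $(0,1]$. Lemma 1(iii) now gives (3) on the window.

The probability bound is Markov's inequality, since $\mathbb E\Theta=\lambda(e^\kappa-1)/(\kappa(1-\alpha))$. The innovation is not stable because $V$ is nonzero and has bounded support. □

## VI. Conclusion

For symmetric innovations and a nonzero pole, linearity of the Bayesian interpolator at a dense set of points is decided by the increments in any neighborhood of zero. For innovations of infinite variation, it is decided by any interval of increments at one irrational point. Our examples show that the first statement fails for finite sets of points and without symmetry, and that the second fails without infinite variation.

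For innovations of finite variation, we have not settled three cases: windows away from zero, infinite sets of points that are not dense, and asymmetric jumps of both signs.

## Appendix A: Proof of Claim 2

The transform of $H_W$ is $h(\theta)=\int W(u)\exp(\mathrm j\theta Re^u)du$. Let $\theta\ge\varepsilon/2$. By (9), the region $1\le|u-u_0|\le2$ contributes a negligible amount.

Deform $[u_0-1,u_0+1]$ into the path $u_0+u+\mathrm jv(u)$, where $v(u)=v_0(1-|u|)$ and $0<v_0\le1$. On this path the exponential factor has modulus

$$\exp\big(-\theta Re^{u_0+u}\sin v\big)\le e^{-c_0Rv},$$

with $c_0>0$ depending only on $\varepsilon$ and the range of $u_0$. Take $v_0=\min(1,c_0/4)$. The integrand is then at most $e^{o(R)}\exp(-R(u^2+c_0v(u)/2))$, which is negligible on the whole path. The conjugate path handles $\theta\le-\varepsilon/2$. So $h$ is negligible uniformly on $|\theta|\ge\varepsilon/2$.

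Up to a constant, $\theta^mh^{(n)}(\theta)$ is the transform of $(\omega^nH_W)^{(m)}$. Passing to this function amounts to finitely many operations $W\mapsto Re^uW$ and $W\mapsto(R^{-1}e^{-u}W)'$. The result is a finite sum of terms $\zeta^{(i)}(\cdot-u_0)F_i$. By Cauchy's estimates on discs of radius $1/R$, each $F_i$ satisfies a bound of the form (9) for $|u|\le2$ and $|v|\le1$. The preceding argument therefore applies to $\theta^mh^{(n)}$ as well.

Let $\vartheta\in C_c^\infty(-\varepsilon,\varepsilon)$ equal $1$ on $[-\varepsilon/2,\varepsilon/2]$. Every Schwartz seminorm of $(1-\vartheta)h$ is negligible, while $\vartheta h$ is the transform of an admissible function. The functionals $\Lambda$ and $\mathcal A_t$ vanish on admissible functions and are bounded by one Schwartz norm, uniformly in $t$. The claim follows. ∎

## Appendix B: Proof of Claim 4

Let $D=q*G*G$. This function is entire, and $|D(u+\mathrm jv)|\le R^{O(1)}e^{Rv^2/2}$ on compact sets. By (13), $|D|\le Ce^{-cR}$ on $[u_0-1,u_0+1]$.

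Consider the upper and lower half-discs centered at $u_0$, of radius $\rho=\min(1,\sqrt c)$. At $u_0+\mathrm jv$ with $|v|\le\rho/3$, the diameter has harmonic measure $1-\frac4\pi\arctan(|v|/\rho)\ge\frac12$. The two-constants theorem gives $|D(u_0+\mathrm jv)|\le R^{O(1)}e^{-cR/4}$ for these $v$.

Since $(G*G)(u)=\sqrt{R/(2\pi)}\,e^{-Ru^2/2}$, we have

$$\int q(u)e^{-R(u-u_0)^2/2}e^{-\mathrm j\xi(u-u_0)}du=\sqrt{2\pi/R}\;e^{-\xi^2/(2R)}D(u_0-\mathrm j\xi/R).$$

Inserting the cutoff changes this integral by a negligible amount. So the Fourier transform of $qB$ is negligible on $|\xi|\le\ell$, where $\ell=\rho R/3$.

Choose a Schwartz function $K$ with $\int K=1$ whose Fourier transform is supported in $[-1,1]$. The function $L(u)=\mathbb 1_{u>0}-\int_{-\infty}^uK$ is integrable, and

$$qB=\ell K(\ell\,\cdot)*(qB)+L(\ell\,\cdot)*(qB)'.$$

The first term is negligible in $L^2$ and $L^\infty$. Young's inequality then gives

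$$\|qB\|_p\le\frac CR\big(\|q'B\|_p+\|qB'\|_p\big)+O(e^{-c'R}).$$

For fixed $0<\eta\le1$, we have $|B'|\le\eta RB$ on $|u-u_0|\le\eta$, and $B'$ is negligible elsewhere. Taking $\eta\le1/(2C)$ absorbs the term with $B'$ and proves (14). Finally, $B(u_0)=1$ and $q'=o(R)$, so the case $p=\infty$ gives $q(u_0)\to0$ uniformly. ∎
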